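# Plug-in local bandwidth selectors and the Mellin zeros of the pilot kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijbels and Mammen showed that a plug-in local bandwidth based on one pilot estimate of $m''(x)$ misses the optimal rate over curves with derivative of bounded variation. We allow the bandwidth at $x$ to be any function of the pilot estimates at $x$ for a whole interval of pilot bandwidths. We work in a white noise model with compactly supported $C^2$ kernels, and measure performance by mean integrated square error plus nominal variance. The outcome depends on those zeros of the Mellin transform of the pilot kernel's second derivative that the final kernel does not cancel. For polynomial pilot kernels and no oversmoothing, the optimal rate is attainable if and only if all such zeros have real part below $3/4$. For the same kernels with unrestricted oversmoothing we find the exact exponent of the best rate. It is optimal if and only if no such zero has real part strictly between $3/4$ and $(3+\sqrt5)/4$. The lower bounds do not require polynomial kernels. Without oversmoothing, a B-spline of degree at least three, used in both steps, permits the optimal rate exactly when its degree is at most five.

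*AMS subject classification:* Primary 62G07; secondary 62G20, 44A15.
*Key words and phrases:* local variable bandwidth, lower bounds, Mellin transform, pilot kernel, spatial adaptation, total variation.
*Short title:* Mellin zeros and plug-in bandwidths.

## 1 Introduction

At noise level $\sigma$, the asymptotically best bandwidth for estimating a curve $m$ at $x$ is $\kappa\sigma^{2/5}|m''(x)|^{-2/5}$. A plug-in selector replaces $m''(x)$ by a pilot estimate $\tilde m_g''(x)$ with kernel $L$ and bandwidth $g$. Gijbels and Mammen (1998) tested this idea on the class
$$\mathcal M_c^{\rm TV}=\{m: TV(m')\le c\}.$$
The minimax mean integrated square error over this class has order $\sigma^{8/5}$, whereas linear estimates reach only $\sigma^{3/2}$ (Donoho and Johnstone, 1998). Gijbels and Mammen proved that the truncated plug-in rule does not attain $\sigma^{8/5}$, because its pilot overlooks features that are narrow compared with $g$.

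This diagnosis suggests using more pilot bandwidths. We determine how far that remedy goes by giving the selector all pilots $\tilde m_g''(x)$, $0<g\le G$, to combine in any way. Multistage, iterated and solve-the-equation rules based on the pilots at $x$ are thus included. Rules that pool pilots from neighbouring points are not. Our criterion adds the nominal variance of the selected bandwidth to the mean integrated square error.

Let $Q$ be the Mellin transform of the final kernel $K$ divided by that of $L''$. The findings are these.

(i) If $L$ is piecewise polynomial and the poles of $Q$ stay to the left of some line $\operatorname{Re}z=\beta<3/4$, a solve-the-equation plug-in rule attains $\sigma^{8/5}$, with no logarithmic loss. The triweight and tricube kernels are examples.

(ii) Without oversmoothing, one pole with real part at least $3/4$ makes every selector fail. This happens for an open dense set of pilot kernels, and for B-splines $K=L$ of degree six or more.

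(iii) Oversmoothing cannot repair a pole in the strip $3/4<\operatorname{Re}z<(3+\sqrt5)/4$. For polynomial $L$ it repairs all other poles, up to a factor $\sigma^{o(1)}$, and we obtain the exact exponent of the best rate.

The obstruction is an oscillating cusp $|t-x|^\beta\cos(\omega\log|t-x|+\theta)$. If $\beta+i\omega$ is a pole of $Q$, such a cusp (with a logarithmic factor if the two transforms share a zero) biases the final estimate but is orthogonal to every pilot at $x$. The matching upper bound in (iii) rests on a reflection argument, which shows that the points at which a cusp can hide are far apart.

The closest positive result is due to Lepski, Mammen and Spokoiny (1997), who attain minimax rates over Besov classes by comparing the estimates $\hat m_h(x)$ with each other. Duval and Schmisser (2024) give a recent version for densities. These comparisons correspond to the one pilot kernel with $L''\propto(uK)'$, for which $Q\propto1/z$, so the obstruction does not arise there. We borrow from Lepski's method the idea of stopping at the first significant scale, with thresholds that grow at fine scales.

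Hall (1993) studies the choice of a single pilot bandwidth for a fixed smooth density. Devroye and Lugosi (2000) show that the best variable bandwidth cannot be matched in $L_1$, which concerns an oracle and not the minimax rate. Solve-the-equation rules are familiar for global bandwidths (Sheather and Jones, 1991). That Mellin zeros govern the span of the dilates of a function goes back to Wiener (1932) and Beurling (1955).

Section 2 introduces the selectors and a risk bound. Sections 3 and 4 treat pilot estimation with and without oversmoothing. All proofs are in Section 5.

## 2 Preliminaries

We observe
$$dY(t)=m(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,$$
where $W$ is a Brownian motion, and let $\sigma\to0$. Write $F_s=s^{-1}F(\cdot/s)$ and $F*dY(x)=\int F(x-t)\,dY(t)$. With $\psi=L''$, the final and pilot estimates are
$$\hat m_h(x)=K_h*dY(x),\qquad \tilde m_g''(x)=g^{-2}\psi_g*dY(x).$$
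The first of the following conditions is assumed throughout. The others are used for upper bounds only.

> **(K1).** $K$ and $L$ are even $C^2$ probability densities that vanish outside $[-1,1]$.
>
> **(K2).** $L$ is piecewise polynomial, with finitely many pieces, and $1$ belongs to its support.
>
> **(K3).** $L$ is a polynomial on $[0,1]$.

For $0<G\le1/4$, let $\mathcal H(G)$ be the set of jointly measurable selectors $\hat h(x)\in(0,G]$ such that $\hat h(x)$ is a function of $\{\tilde m_g''(x):0<g\le G\}$. This function may depend on $x$, $\sigma$ and $c$. Put
$$R(\hat h)=\sup_{m\in\mathcal M_c^{\rm TV}}E\int_G^{1-G}\Big\{\big(\hat m_{\hat h(x)}(x)-m(x)\big)^2+\frac{\sigma^2}{\hat h(x)}\Big\}dx,\qquad R^*(G)=\inf_{\hat h\in\mathcal H(G)}R(\hat h).$$
By the usual minimax bound, $R^*(G)$ is at least of order $\sigma^{8/5}$.

The term $\sigma^2/\hat h$ is the variance term in the risk bound of Gijbels and Mammen. It prevents a selector from searching among minute bandwidths for one at which the noise gives $\hat m_h(x)$ a desired value, and our lower bounds use it. If the pilots come from an independent copy of $Y$, the expected square error already dominates a multiple of $E\sigma^2/\hat h$. The proofs are unchanged in that setting, so there all results hold for the mean integrated square error alone.

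For a bounded even function $F$ vanishing outside $[-1,1]$, define the Mellin transform
$$F^\#(z)=\int F(u)|u|^z\,du,\qquad \operatorname{Re}z>-1,$$
and set
$$Q=K^\#/\psi^\#,\qquad \Theta=\sup\{\operatorname{Re}z: z\text{ is a pole of }Q\}.$$
There is always a pole at $0$, so $0\le\Theta\le\infty$. For $\operatorname{Re}z>1$, partial integration gives
$$\psi^\#(z)=z(z-1)L^\#(z-2).\tag{2.1}$$

Our basic selector lets the pilot bandwidth equal the final one. Fix $\kappa>0$ and a truncation level $H\le G$. Put $\ell(h)=\log(eH/h)$ and
$$\hat h_H(x)=H\wedge\inf\big\{h\le H:\ h\ge\kappa\{\sigma\ell(h)\}^{2/5}|T_h(x)|^{-2/5}\big\},\qquad T_h=\Big(1+\frac h4\frac{\partial}{\partial h}\Big)^j\tilde m_h''.\tag{2.2}$$
Under (K2), $j$ is the lowest order of a derivative of $\psi$ that jumps somewhere in $(0,1]$. If $K=L$ one may instead take $j=0$. Then (2.2) is the ordinary plug-in equation with a slowly varying constant.

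**Proposition 1.** *Suppose (K2). If $\Theta<3/4$, then*
$$R(\hat h_H)\le C(\sigma^2/H+\sigma H^{3/2}).$$
*If $\max(\Theta,3/4)<\beta<3/2$, this holds after adding $CH^{2\beta}\sigma^{2-4\beta/3}\log(1/\sigma)$ to the right-hand side. The constant $C$ does not depend on $\sigma$ or $H$.*

## 3 Pilot estimation with oversmoothing

Put $\beta^*=(3+\sqrt5)/4=1.309\ldots$ and
$$r(\beta)=\begin{cases}\dfrac{8\beta+6}{6\beta+3},&3/4\le\beta\le1,\\[2mm] \dfrac{8\beta^2+4\beta+2}{(2\beta+1)^2},&1\le\beta\le\beta^*,\\[2mm] 8/5,&\text{otherwise.}\end{cases}$$
This function is continuous. It is below $8/5$ exactly on $(3/4,\beta^*)$, and its minimum is $r(1)=14/9$.

**Theorem 1.** *If $Q$ has a pole with real part $\beta\in(3/4,\beta^*)$, then, uniformly in $0<G\le1/4$,*
$$R^*(G)\ge\sigma^{r(\beta)+o(1)}.$$

For polynomial pilot kernels this bound is attained when pilot bandwidths of constant order are allowed.

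**Theorem 2.** *Suppose (K3) and fix $G\in(0,1/4]$. Then*
$$R^*(G)=\sigma^{r^*+o(1)},\qquad r^*=\min\{r(\operatorname{Re}z): z\text{ is a pole of }Q\}.$$

Every exponent in $[14/9,8/5]$ occurs. Take $K=L\propto(1-u^2)_+^3(1-au^2)^2$ with $1<a\le17$. By (2.1) and the beta integral, with $s=(z-1)/2$,
$$\psi^\#(z)\propto z\,\frac{(a-1)^2s^2+(a-1)(a-9)s+20}{(s+1)\cdots(s+5)}.$$
The nonzero poles of $Q$ are therefore $\{8\pm i\sqrt{80-(a-9)^2}\}/(a-1)$, and $r^*=r(8/(a-1))$. For $a=9$ the best plug-in selector has rate $\sigma^{14/9+o(1)}$.

## 4 Pilot estimation without oversmoothing

When the pilot bandwidths are at most of the order of the optimal global bandwidth, the harmful strip becomes a half-plane.

**Theorem 3.** *Let $G=\gamma\sigma^{2/5}$ with $\gamma>0$.*

*(a) If (K2) holds and $\Theta<3/4$, then $R(\hat h_G)=O(\sigma^{8/5})$.*

*(b) If $Q$ has a pole with real part at least $3/4$, then $\sigma^{-8/5}R^*(G)\to\infty$. If $\Theta>3/4$, the divergence is at least as fast as a power of $1/\sigma$.*

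*(c) If (K2) holds and $3/4\le\Theta\le1$, then $R^*(G)=\sigma^{r(\Theta)+o(1)}$.*

Under (K3) there are finitely many poles, so the rate $\sigma^{8/5}$ is attainable if and only if $\Theta<3/4$. We do not determine the exact exponent for $\Theta>1$ in this setting.

Oversmoothing is harmful for the single-pilot rule of Gijbels and Mammen, but here it can be indispensable. In the example above with $a=5$, it removes a polynomial loss that is otherwise unavoidable.

The last theorem shows that kernels of very similar shape lie on both sides of the threshold.

**Theorem 4.** *(a) If $L\propto(1-|u|^p)_+^q$ with integers $p\ge2$ and $q\ge3$, then $\Theta=0$ for every $K$.*

*(b) Let $K=L$ be the density of the mean of $n\ge4$ independent uniform variables on $[-1,1]$, that is, the B-spline of degree $n-1$. Then $\Theta<3/4$ for $n\le6$, and $\Theta>3/4$ for $n\ge7$.*

*(c) For each $K$, the kernels $L$ with $\Theta>3/4$ contain a set that is open and dense, in the $C^2$ norm, among those satisfying (K1).*

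## 5 Proofs

Extend $m$ linearly beyond $[0,1]$. Let $\mu$ be the total variation measure of $m'$, and write $b(x,h)=K_h*m(x)-m(x)$. We have
$$|m(x+u)+m(x-u)-2m(x)|\le u\,\mu[x-u,x+u],\qquad u>0.$$
Hence, if $F$ is bounded, even, vanishes outside $[-1,1]$ and has integral zero,
$$|F_s*m(x)|\le Cs\,\mu[x-s,x+s],\qquad \int|F_s*m|\le Cs^2\mu(\mathbb R).\tag{5.1}$$
If $F$ has bounded variation and vanishes outside $[-1,1]$, partial integration gives
$$|F_s*dW(x)|\le Cs^{-1}\max_{|u|\le s}|W(x+u)-W(x)|.\tag{5.2}$$

**Lemma 1.** *Let $\mathcal E$ be a finite-dimensional normed space of entire functions, and let $\delta>0$. There is a $C$ such that each $f\in\mathcal E$ satisfies $\|f\|\le C\min_{|\zeta|=t}|f(\zeta)|$ for some $t\in[\delta/2,\delta]$.*

**Proof.** The functional $f\mapsto\max_t\min_{|\zeta|=t}|f(\zeta)|$ is continuous and homogeneous. It is positive on the unit sphere because zeros are isolated, and the sphere is compact. □

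The next lemma bounds the bias by the means of the pilots.

**Lemma 2.** *Suppose (K2), and allow $K$ to take negative values. Put $\bar\psi=\{(1-u\,d/du)/4\}^j\psi$ and $D(x,g)=\bar\psi_g*m(x)$. Then $g^2T_g=\bar\psi_g*dY$. If $\Theta<\beta<2$, then for almost every $x$ and all $h$,*
$$b(x,h)^2\le C\int_0^h(h/g)^{2\beta}D(x,g)^2\,\frac{dg}g.$$

**Proof.** For continuous piecewise polynomial $F$ we have $\partial_g(g^2F_g)=g(F-uF')_g$ and $(F-uF')^\#=(z+2)F^\#$. By the choice of $j$ these identities can be applied $j$ times. This gives the formula for $T_g$, and $\bar\psi^\#=\{(z+2)/4\}^j\psi^\#$. The function $\bar\psi$ is even, has bounded variation and has integral zero.

We claim that
$$K^\#(z)/\bar\psi^\#(z)=O(1/|z|)\qquad\text{on }\operatorname{Re}z\ge\beta.\tag{5.3}$$
Let $a_1<\dots<a_p=1$ be the positive knots of $\psi$. Repeated partial integration gives $\psi^\#(z)=\sum_ia_i^zR_i(z)$ with rational functions $R_i$. Here $R_p\not\equiv0$, and some $R_i$ has exact order $|z|^{-j-1}$ for the first choice of $j$.

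Let $P_0$ be a common denominator and put $f=P_0\psi^\#$. The translates $f(z+\cdot)$ lie in a fixed finite-dimensional space spanned by functions $a_i^\zeta\zeta^l$, which we norm by the sum of the absolute coefficients. Then $\|f(z+\cdot)\|\ge|P_0(z)|\max_i|a_i^zR_i(z)|$. Also $K^\#(z)=O(|z|^{-2})$ on $\operatorname{Re}z\ge0$. Apply Lemma 1 with $\delta<\beta-\Theta$, and the maximum principle for $Q$ on the resulting disc about $z$. For large $|z|$ with $\operatorname{Re}z\ge\beta$ we get
$$|Q(z)|\le C|z|^{-2}\big/\max_i|a_i^zR_i(z)|.$$
Thus $Q$ grows at most polynomially in the half-plane and is $O(|z|^{j-1})$ on its boundary. The Phragmén–Lindelöf theorem gives (5.3).

If $K=L$, then $K^\#(z)=\psi^\#(z+2)/\{(z+1)(z+2)\}$. Since $|f(z+2+\zeta)|\le C\|f(z+\cdot)\|$ for $|\zeta|\le\delta$, the same discs give $Q=O(|z|^{-2})$. So (5.3) also holds with $j=0$.

By (5.3), $K^\#/\bar\psi^\#$ belongs to the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem it equals $\int_0^1q(s)s^z\,ds/s$, where $\int_0^1|q(s)|^2s^{2\beta}\,ds/s<\infty$. Uniqueness of Mellin transforms yields $K=\int_0^1q(s)\bar\psi_s\,ds/s$ almost everywhere. For almost every $x$ we have $m(x+u)+m(x-u)-2m(x)=O(u^2)$. As $\beta<2$, Fubini's theorem applies at such $x$ and gives
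$$b(x,h)=\int_0^1q(s)D(x,hs)\,ds/s.$$
The Cauchy–Schwarz inequality completes the proof. □

**Proof of Proposition 1.** Put $\tau(g)=\kappa^{5/2}\sigma\ell(g)g^{-1/2}$. The rule (2.2) stops at the first $g$ with $|\bar\psi_g*dY(x)|\ge\tau(g)$. Let
$$S(g)=g^{-1/2}\max_{|u|\le g}|W(x+u)-W(x)|,\qquad \xi(x)=1+\sup_{g\le H}S(g)/\ell(g),\qquad g_i=2^{-i}H.$$
We have $S(g)\le\sqrt2S(g_i)$ on $[g_{i+1},g_i]$, and $P(S(g_i)>t)\le4e^{-t^2/2}$. So every moment of $\xi$ is bounded.

For $g<\hat h_H(x)$, (5.1) and (5.2) give $|D(x,g)|\le C\xi\min\{g,\tau(g)\}$. Also $\int|D(x,g)|\,dx\le Cg^2$. By Lemma 2,
$$E\int\sup_{h\le\hat h_H(x)}b(x,h)^2\,dx\le C\int_0^H(H/g)^{2\beta}\min\{g^3,\sigma g^{3/2}\ell(g)\}\,\frac{dg}g.\tag{5.4}$$
For $\beta<3/4$ this is at most $C\sigma H^{3/2}$. For $3/4<\beta<3/2$, splitting at $g=\sigma^{2/3}$ gives $CH^{2\beta}\sigma^{2-4\beta/3}\log(1/\sigma)$.

By (5.2), simultaneously for all $h\le H$,
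$$\{\sigma K_h*dW(x)\}^2+\sigma^2/h\le C\sigma^2\xi(x)^2\ell(h)^2/h.\tag{5.5}$$
Let $h'(x)$ be the first $g$ with $\sigma|\bar\psi_g*dW(x)|\ge\tau(g)/2$, and $h''(x)$ the first with $|D(x,g)|\ge\tau(g)/2$, both truncated at $H$. Then $\hat h_H\ge h'\wedge h''$, and $P(h'<g_i)\le Ce^{-i^2/C}$.

The function $h''$ is positive and nonrandom. If $g_{i+1}\le h''(x)<g_i$, then $\mu[x-g_i,x+g_i]\ge\sigma g_i^{-3/2}/C$ by (5.1). Such $x$ form a set of measure at most $Cg_i^{5/2}/\sigma$. Summation over $i$ gives
$$\sigma^2E\int\xi^2\ell(\hat h_H)^2/\hat h_H\,dx\le C(\sigma^2/H+\sigma H^{3/2}).\tag{5.6}$$
The proposition follows from (5.4)–(5.6). □

**Proof of Theorem 1.** We give the construction for any pole $z=\beta+i\omega$ with $\beta\ge3/4$, since Theorem 3 needs it too.

*Hidden cusps.* Let $k\ge0$ be the order to which $K^\#$ vanishes at $z$. Then $\psi^\#$ vanishes there to higher order. Hence $v(u)=|u|^z\log^k|u|$ satisfies, for all $s>0$,
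$$\int\psi(u)v(su)\,du=0,\qquad\int K(u)v(su)\,du=\kappa_0s^z,\quad\kappa_0=(K^\#)^{(k)}(z)\ne0.\tag{5.7}$$
Let $\phi$ be smooth and even, with $\phi=v$ for $|u|\ge1$. Put $\phi^y(u)=\{\phi(u+y)+\phi(u-y)\}/2$. By Taylor's formula, for $|y|\le1$,
$$|\phi^y(u)-v(u)|+|\phi''(u)|\le F(u):=C(1+|u|)^{\beta-2}\log^k(2+|u|).\tag{5.8}$$
Given $A>0$ and $\varepsilon=G/\Lambda$ with $\Lambda\ge1$, define
$$m_{\theta,a}(t)=A\operatorname{Re}\{e^{i\theta}\varepsilon^{i\omega}\phi((t-a)/\varepsilon)\},\qquad|t-a|\le2G,$$
and continue it along its tangents.

At $x=a+\varepsilon y$, $|y|\le1$, the pilots depend on $m_{\theta,a}$ only through its even part about $x$. By (5.7), their joint law is the same as under the regression function $d(\cdot-x)$, where
$$d(u)=A\operatorname{Re}\{e^{i\theta}\varepsilon^{i\omega}(\phi^y-v)(u/\varepsilon)\}\mathbf 1[|u|\le G].$$
The total variation distance between this law and the law under $m=0$ is at most $\|d\|_2/\sigma$. By (5.8),
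$$TV(m_{\theta,a}')\le CA\varepsilon^{-1}\int_0^{2\Lambda}F,\qquad\|d\|_2^2\le CA^2\varepsilon\int_0^\Lambda F^2.\tag{5.9}$$
For $h\le G$ and $h/\varepsilon\to\infty$, (5.7) and (5.8) also give, uniformly in $\theta$ and $y$,
$$b(x,h)=A(h/\varepsilon)^\beta\{\operatorname{Re}(\kappa_0e^{i\theta}h^{i\omega})+o(1)\}.\tag{5.10}$$

*A risk inequality.* Suppose $R(\hat h)\le\bar R$, and put $h_1=\sigma^2/(8\bar R)$. We may assume $\bar R\le\sigma^{3/2}$. Markov's inequality at $m=0$ gives $\int_G^{1-G}P_0(\hat h(x)\ge h_1)\,dx\ge3/8$. In particular $G\ge h_1\ge\sigma^{1/2}/8$. Let $\theta$ be uniform on $[0,2\pi]$ and consider the event
$$\mathcal A_{x,\theta}=\{\hat h(x)\ge h_1,\ |\operatorname{Re}(\kappa_0e^{i\theta}\hat h(x)^{i\omega})|\ge|\kappa_0|/2\}.$$
Its second condition holds for two thirds of all $\theta$, so $\int E_\theta P_0(\mathcal A_{x,\theta})\,dx\ge1/4$. Put
$$p=\frac12\int_{-1}^1\int_G^{1-G}E_\theta P_{m_{\theta,x-\varepsilon y}}(\mathcal A_{x,\theta})\,dx\,dy.$$
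Then $p\ge1/8$ if $\|d\|_2\le\sigma/8$ for all $y$ and $\theta$. We claim that if $m_{\theta,a}\in\mathcal M_c^{\rm TV}$, $p\ge1/8$ and $\varepsilon=o(\sigma^{1/2})$, then
$$C\bar R\ge\varepsilon A^2(h_1/\varepsilon)^{2\beta}.\tag{5.11}$$

By (5.2), summed over dyadic bandwidths, there is a $C_0$ such that $\sup_{h_1\le h\le G}|\sigma K_h*dW(x)|\le C_0\bar R^{1/2}$ with probability at least $15/16$. On $\mathcal A_{x,\theta}$, (5.10) shows that the absolute bias is at least $b_0=|\kappa_0|A(h_1/\varepsilon)^\beta/3$. If $b_0\le2C_0\bar R^{1/2}$, then (5.11) is immediate. Otherwise the error is at least $b_0/2$ with averaged probability at least $p-1/16$. Average the risk over $\theta$ and $a\in[0,1]$, and substitute $a=x-\varepsilon y$. This gives (5.11).

*Choice of parameters.* For $\beta<1$ both integrals in (5.9) are bounded. Take $\varepsilon=\sigma^{2/3}$ and let $A$ be a small multiple of $\varepsilon$. Then (5.11) gives $C\bar R^{2\beta+1}\ge\sigma^{2+8\beta/3}$, as required.

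For $\beta\ge1$, put $\nu=\min(\beta+1/2,2)$ and
$$\Lambda=(G^{3/2}/\sigma)^{1/\nu},\qquad A=G\Lambda^{-\beta}/\log^{k+2}(1/\sigma).$$
Up to factors $C\log^{k+1}(1/\sigma)$, we have $\int_0^{2\Lambda}F\le\Lambda^{\beta-1}$ and $(\int_0^\Lambda F^2)^{1/2}\le\Lambda^{\beta+1/2-\nu}$. So $TV(m'_{\theta,a})\to0$ and $\|d\|_2=o(\sigma)$. Provided $\varepsilon=o(\sigma^{1/2})$, (5.11) yields
$$\bar R^{2\beta+1}\ge\sigma^{4\beta+o(1)}G^{3-2\beta}\Lambda^{-1}.\tag{5.12}$$
For $1\le\beta<\beta^*$ we have $\varepsilon\le\sigma^{1/\nu}=o(\sigma^{1/2})$. The total power of $G$ in (5.12) is $4\beta(1-\beta)/(2\beta+1)\le0$. Therefore $\bar R^{2\beta+1}\ge\sigma^{4\beta+2/(2\beta+1)+o(1)}$, which is the assertion. □

**Proof of Theorem 2.** The lower bound follows from Theorem 1 and the minimax bound.

For the upper bound put $N=\sigma^{-2/5}$ and $\rho=\sigma^{r^*-8/5}\ge1$, and replace $m$ by $N^2m(\cdot/N)$. The observation interval becomes $[0,N]$, the noise level becomes $1$, and $\mu(\mathbb R)\le cN$. The criterion is divided by $\sigma^2$. Pilots are available up to $\Gamma$, the largest power of two not exceeding $GN$.

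Fix a small $\eta>0$. We write $\lessapprox$ for an inequality up to a factor $C_\eta N^{\delta(\eta)}$, where $\delta(\eta)\to0$ as $\eta\to0$. We must find a selector with criterion $\lessapprox\rho N$. By the definition of $r^*$, a pole with real part $\beta$ satisfies
$$N^{4\beta/3}\le\rho^{2\beta+1}N\quad(\beta\le1,\ \beta\ge 3/4),\qquad N^{4\beta(2-\beta)/(2\beta+1)}\le\rho^{2\beta+1}N\quad(\beta>1).\tag{5.13}$$

*Step 1: what the pilots determine.* Let $V$ be spanned by the functions $|u|^\zeta\log^l|u|$, where $\zeta$ is a zero of $\psi^\#$ with $\operatorname{Re}\zeta>-1/2$ and $l$ is less than its multiplicity. As $\psi^\#$ is rational, $V$ has finite dimension. It contains the constants.

Write $\psi(u)=\sum a_lu^l$ on $[0,1]$, and let $f\in L^2(0,\Gamma)$ be orthogonal to all $\psi_g$, $g\le\Gamma$. Then $\sum a_lI_l=0$, where $I_l(g)=g^{-l-1}\int_0^gu^lf(u)\,du$. With $\vartheta=g\,d/dg$ we have $(\vartheta+l+1)I_l=f$. Hence $P(\vartheta)f=0$ in the sense of distributions, where $P(z)=\psi^\#(z)\prod_l(z+l+1)$. The square integrable solutions of this Euler equation lie in $V$.

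Consequently every even $\varphi\in L^2[-\Gamma,\Gamma]$ orthogonal to $V$ lies in the closed span of the $\psi_g$. For such $\varphi$, the statistic $\varphi*dY(x)$ is almost surely a function of the pilots at $x$.

*Step 2: separating the poles to the right of $1$.* Let $z$ be a pole with real part $\beta>1$. It is not real, by (2.1) and $L\ge0$. Let $k<n$ be the orders to which $K^\#$ and $\psi^\#$ vanish at $z$. For $v\in V$, let $\pi(v)$ be the vector of its coefficients of $|u|^z\log^l|u|$, $k\le l<n$. Then $\pi(v(s\,\cdot))=U(s)\pi(v)$ for matrices satisfying
$$U(ss')=U(s)U(s'),\qquad\|U(s)\|\le Cs^\beta(1+|\log s|)^n.$$

Choose a smooth, even, vector-valued $w$, supported in $\{1/2\le|u|\le1\}$, with $\int wv=\pi(v)$ for $v\in V$. Require also that $w$ be orthogonal to polynomials of degree less than $p$, where $p=p(\eta)$ is large. This is possible because distinct functions $u^\zeta\log^lu$ are linearly independent on $(1/2,1)$. Use conjugate choices for conjugate poles, and put
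$$K^\circ=K-\sum_z\sum_{k\le l<n}(K^\#)^{(l)}(z)\,w^{z,l},$$
where the $w^{z,l}$ are the components of $w$ for the pole $z$.

Then $\int K^\circ=1$. In $\operatorname{Re}z>-1/2$, the poles of $(K^\circ)^\#/\psi^\#$ are those poles of $Q$ that have real part at most $1$. Let $\beta_0$ be the maximum of $3/4$ and their real parts. Use (2.2) with the first choice of $j$, and with $H=1/\rho$ in the new units. Apply (5.4) to $K^\circ$ with exponent $\beta_0+\eta$. By (5.13), its bias $b^\circ$ satisfies
$$E\int\sup_{h\le\hat h_H}b^\circ(x,h)^2\,dx\lessapprox\rho^{-2\beta_0}N^{4\beta_0/3}\le\rho N.$$
The remaining bias $b-b^\circ$ is a fixed linear combination of the components of $X_h=w_h*m$, over the poles with $\beta>1$. We take $\eta<\beta-1$ for all these poles.

*Step 3: the selector.* For each such pole and each power of two $s\in[1/N,\Gamma/2]$, we use the following test functions $\varphi$ and weights $\tau_\varphi\ge1$:
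$$\begin{aligned}\varphi&=w_s-U(1/2)w_{2s},&\tau_\varphi&=s^{-1/2}+s^2;\\ \varphi&=w_s(\cdot-y)+w_s(\cdot+y)-\chi^{s,y},&\tau_\varphi&=s^{-1/2}+sy.\end{aligned}$$
Here $y$ runs over the rationals in $[N^\eta s,\Gamma/2]$.

The first kind is orthogonal to $V$ by construction. The term $\chi^{s,y}$ makes the second kind orthogonal to $V$. It is a combination of fixed smooth even functions, supported in $[-1,1]$ and dual to the basis of $V$. For a basis function $v$, Taylor's formula and the vanishing moments give $|\int w_s(u-y)v(u)\,du|\le C_p(s/y)^pN^C$, where the exponent $C$ does not depend on $p$. For $p$ large, the coefficients of $\chi^{s,y}$ are thus $O(N^{-2})$. Since $\int\chi^{s,y}=0$, (5.1) gives $\chi^{s,y}*m=O(1/N)$.

Put
$$\hat A(x)=1+\sup_\varphi|\varphi*dY(x)|/\tau_\varphi,$$
and let $\hat h(x)$ be the largest power of two not exceeding $\min\{\hat h_H(x),H/\hat A(x)\}$. By Step 1 this selector is admissible.

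Let $M(x)$ be the maximum of $\mu[x-t,x+t]/t$ over powers of two $t\in[1,\Gamma]$. Then $M\le cN$ and $\int M\le CN\log N$. Let $Z$ be the maximum of $s^{-1/2}|W(t)-W(t')|$ over $t,t'\in[0,N]$ with $|t-t'|\le s$ and powers of two $s\in[1/N,\Gamma]$. Then $P(Z>t)\le CN^2e^{-t^2/C}$. By (5.1) and (5.2), $\hat A\le C(1+M+Z)$. Also
$$\ell(\hat h)^2/\hat h\le C\{\ell(\hat h_H)^2/\hat h_H+\rho\hat A^{1+\eta}\}.$$
So (5.5) and (5.6) show that the noise and the nominal variance contribute $\lessapprox\rho N$.

*Step 4: the remaining bias.* Fix one pole with $\beta>1$. Since $|X_{\hat h}|\le CN$, the event $Z>N^\eta$ is negligible. On its complement, let $A$ be the power of two with $A\le\hat A(x)<2A$. Then $\hat h(x)\le1/(\rho A)$ and, for a suitable constant $C_1$, the point $x$ belongs to the nonrandom set
$$E_A=\{x\in[0,N]:|\varphi*m(x)|\le C_1N^\eta A\tau_\varphi\text{ for all test functions }\varphi\}.$$

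Put $\Delta_s=X_s-U(1/2)X_{2s}$. For powers of two $h<h'$, telescoping over dyadic $s$ gives
$$X_h=U(h/h')X_{h'}+\sum_{h\le s<h'}U(h/s)\Delta_s.\tag{5.14}$$
For $s\le1$ we have $|\Delta_s|\lessapprox As^{-1/2}$ on $E_A$. When $s<1/N$ this follows directly from (5.1). Hence $\int_{E_A}|\Delta_s|^2\lessapprox ANs^{3/2}$, again by (5.1). Minkowski's inequality in (5.14), with $h'=1$, gives
$$\int_{E_A}|X_h|^2\lessapprox h^{2\beta-2\eta}\int_{E_A}|X_1|^2+ANh^{3/2}.$$
We show below that, uniformly in $A$ and $m$,
$$\int_{E_A}|X_1|^2\lessapprox A^2\rho^{2\beta+1}N.\tag{5.15}$$
Summing over powers of two $h\le1/(\rho A)$ and $A\ge1$ then gives $E\int|X_{\hat h}|^2\lessapprox\rho N$. Letting $\eta\to0$ proves the theorem. □

**Proof of (5.15).** Apply (5.14) between the scales $1$ and $s\in[1/N,\Gamma]$, multiplying by $U(1/s)$ if $s<1$. For large $N$ and $x\in E_A$,
$$|X_1(x)|\le N^\eta s^{-\beta}|X_s(x)|+N^{2\eta}A(1+s^{-\beta-1/2}+s^{2-\beta}).\tag{5.16}$$
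Taking $s=\Gamma$ and using $|X_\Gamma|\le CN^2$, we get $|X_1|\le CN^{2\eta}A(1+N^{2-\beta})$ on $E_A$. This proves (5.15) for $\beta\ge2$. From now on let $1<\beta<2$.

The tests of the second kind show, by continuity, that for $x\in E_A$ and $N^\eta s\le y\le\Gamma/2$,
$$|X_s(x+y)+X_s(x-y)|\le CN^\eta A(s^{-1/2}+sy),\tag{5.17}$$
provided $N^\eta s<\Gamma/2$. Suppose that $x-d_1$, $x$ and $x+d_2$ lie in $E_A$, where $d_1,d_2\ge N^\eta s$ and $d_1+d_2\le d\le\Gamma/4$. Consider the cycle
$$x,\quad x+2d_2,\quad x-2d_1-2d_2,\quad x+2d_1+2d_2,\quad x-2d_1,\quad x.$$
Each of its five steps is a reflection about one of the three points, with half-length between $N^\eta s$ and $2d$. So (5.17) bounds the sum of $X_s$ over each consecutive pair. As five is odd, the alternating sum of these five sums is $2X_s(x)$. With (5.16) we obtain
$$|X_1(x)|\le CN^{2\eta}A(s^{-\beta-1/2}+s^{1-\beta}d).\tag{5.18}$$

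For $1\le t\le N^{2-\beta}$ let $E(t)=\{x\in E_A:|X_1(x)|>N^{3\eta}At\}$. This set is empty at $t=N^{2-\beta}$. Define
$$s_0=t^{-2/(2\beta+1)},\qquad s_{i+1}=ts_i^{\beta-1},\qquad s_\infty=t^{1/(2-\beta)}.$$
The sequence increases within $[1/N,N]$, and $s_\infty/s_i\le N^{2(\beta-1)^i}$.

Divide an interval of length $s_{i+1}$ into a bounded number of intervals $J$ of length at most $d=\min(s_{i+1},\Gamma/4)$. Let $s$ be the power of two in $[s_i,2s_i)$. The right-hand side of (5.18) is then at most $CN^{2\eta}At$. So every point of $E(t)\cap J$ lies within $N^\eta s$ of the infimum or the supremum of $E_A\cap J$. Hence the part of $E(t)$ in any interval of length $s_{i+1}$ is covered by $CN^\eta$ intervals of length $s_i$.

Start this recursion from an index $i_0=O(\log(1/\eta))$ with $s_\infty/s_{i_0}\le N^\eta$. It shows that $E(t)$ has measure at most $(CN^\eta)^{i_0+1}Ns_0/s_\infty$. Summing over dyadic $t$,
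$$\int_{E_A}|X_1|^2\lessapprox A^2N\max_{1\le t\le N^{2-\beta}}t^{4\beta/(2\beta+1)-1/(2-\beta)}.$$
The maximum is attained at an endpoint, and by (5.13) it is at most $\rho^{2\beta+1}$. □

**Proof of Theorem 3.** Part (a) is Proposition 1 with $H=G$. For the upper bound in (c), take $H=G\wedge\sigma^{2-r(\Theta)}$ and let $\beta\downarrow\Theta$ in Proposition 1. The lower bound in (c) follows from Theorem 1, the continuity of $r$ and the minimax bound.

For (b), Theorem 1 covers a pole with real part $\beta\in(3/4,1)$. For $\beta\ge1$, the parameters used for (5.12) satisfy $\varepsilon=O(\sigma^{3/5})$. Thus (5.12) applies and gives
$$R^*(G)\ge\sigma^{8/5-\frac25(1-1/\nu)/(2\beta+1)+o(1)},\qquad\nu\ge3/2.$$

It remains to treat $\beta=3/4$. Suppose that $R(\hat h)\le\bar R=B\sigma^{8/5}$ along a sequence $\sigma\to0$. Fix $\lambda$, then a large integer $J$, then a large $S$. Use the hidden cusps with
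$$\varepsilon_i=S^i\sigma^{2/3},\qquad A_i=\lambda\sigma\varepsilon_i^{-1/2},\qquad i=1,\dots,J.$$
The function $F$ in (5.8) is now bounded and integrable. For fixed $x,y,\theta$, the corresponding shifts $d_i$ therefore satisfy $|\int d_id_l|\le C\lambda^2\sigma^2S^{-|i-l|/2}$. The $\chi^2$ distance of their uniform mixture from the law under $m=0$ is
$$J^{-2}\sum_{i,l}\exp\Big(\sigma^{-2}\int d_id_l\Big)-1\le J^{-1}e^{C\lambda^2}+e^{C\lambda^2S^{-1/2}}-1\le1/64.$$
Hence the average over $i$ of the quantities $p$ is at least $1/8$. Choose an $i$ with $p\ge1/8$.

By (5.9), one cusp has $TV(m')\le C\lambda S^{-3i/2}$. The class therefore contains the sum of $n\ge S^{3i/2}/(C\lambda)$ cusps with centres $a+l/n$, $0\le l<n$. Since $n$ is bounded and $G\to0$, near each centre the other cusps are linear, and they affect neither the pilots nor the bias. Averaging over $a\in[0,1/n]$ multiplies the right-hand side of (5.11) by $n$. So
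$$C\bar R\ge\lambda\sigma h_1^{3/2}=\lambda(8B)^{-3/2}\sigma^{8/5},$$
with $C$ independent of $\lambda$. For large $\lambda$ this is a contradiction. □

**Proof of Theorem 4.** (a) By (2.1) and the beta integral, $\psi^\#(z)\propto z/\prod_{i=1}^q(z-1+pi)$.

(b) On $[0,1]$ we have $L(u)\propto\sum_{0\le i<n/2}(-1)^i\binom ni(1-2i/n-u)_+^{n-1}$. Therefore
$$\psi^\#(z)\propto\frac{f(z+n-2)}{(z+1)\cdots(z+n-2)},\qquad f(w)=\sum_{0\le i<n/2}(-1)^i\binom ni\Big(1-\frac{2i}n\Big)^w.$$
As $f\to1$ when $\operatorname{Re}w\to\infty$, the real parts of the zeros of $\psi^\#$ are bounded above. By (2.1), each zero of $K^\#$ lies two units to the left of a zero of $\psi^\#$. So $\Theta$ is the supremum of the real parts of the zeros of $\psi^\#$.

For $n=4,5,6$ and $\operatorname{Re}z\ge0.7$, the moduli of the terms with $i\ge1$ sum to less than $0.62$, $0.79$ and $0.98$ respectively. Thus $\Theta\le0.7$.

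Now let $n\ge7$, $a=1-2/n$ and $w_1>\Theta+n-2$. By Lemma 1 and the maximum principle, $1/f$ is bounded on $\operatorname{Re}w\ge w_1$. For large $\operatorname{Re}w$, the expansion $1/f=\sum_k(1-f)^k$ is an absolutely convergent general Dirichlet series.

Its coefficient of $a^{lw}$ is $n^l$. Indeed, suppose $a^l=\prod_{s=1}^k(1-2i_s/n)$ with all $i_s\ge1$. Then $k\le l$, with equality only if all $i_s=1$. If $k<l$, then $(n-2)^l=n^{l-k}\prod_s(n-2i_s)$. For odd $n$ this contradicts the coprimality of $n$ and $n-2$. For even $n$, divide by $2^l$ and use the coprimality of $n/2$ and $n/2-1$.

This coefficient is the mean of $a^{-lw}/f(w)$ along a vertical line, and Cauchy's theorem moves the line to $\operatorname{Re}w=w_1$. So $(na^{w_1})^l$ is bounded in $l$, and consequently $na^{\Theta+n-2}\le1$. To conclude that $\Theta>3/4$ it suffices to check $na^{n-5/4}>1$. For $n=7$ this is $5^{23}>7^{19}$. For $n\ge8$,
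$$\Big(n-\frac54\Big)\log\frac n{n-2}\le\frac{2(n-5/4)}{\sqrt{n(n-2)}}<2<\log n.$$

(c) Consider the kernels $L$ for which $\psi^\#$ has a zero in $\operatorname{Re}z>3/4$ at which $K^\#\ne0$. By Rouché's theorem they form an open set.

To prove density we may assume, after a small rescaling, that $L$ vanishes outside $[-a,a]$ with $a<1$. Choose $a_1\in(a,1)$ and $\omega$ with $\omega\log(1/a_1)\ge4\pi$. Take a smooth even $w\ge0$, not identically zero, supported where $\sqrt{a_1}\le|u|\le1$ and $\cos(\omega\log|u|)\ge1/2$. Let $z=\beta+i\omega$ with $\beta>0$. As $s$ runs through $[\sqrt{a_1},1]$, the number $(w_s)^\#(z)=s^zw^\#(z)$ takes every argument and has modulus at least $a_1^\beta/C$. On the other hand, $|L^\#(z)|\le a^\beta$.

Thus $(L+\delta w_s)^\#(z)=0$ for some such $s$ and some $0\le\delta\le C(a/a_1)^\beta$. Take $\beta$ large with $K^\#(z+2)\ne0$, and renormalize. The resulting kernel is arbitrarily close to $L$, and by (2.1) its $Q$ has a pole at $z+2$. □
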